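# Uniform Random Traffic Matrices Have Duration-Optimal Decompositions with $n+o(n)$ Switching Modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A TDMA schedule covers an $n\times n$ traffic matrix by permutation matrices with nonnegative real weights. The least possible total weight is the largest row or column sum, and up to $n^2-2n+2$ permutation matrices may be needed to attain it. We determine how many are needed, for $n\to\infty$, when the entries are independent and uniform on an interval, or on $\{1,\dots,H\}$ with $H\ge n$. With high probability the number is $n+o(n)$. Its excess over $n$ has order $\sqrt{n\ln n}$ in probability, but it is not concentrated: for large $y$, it surpasses $y\sqrt{n\ln n}$ with probability about $2\sqrt6/(3\pi y)$. The cause is the gap between the two largest line sums. For the same matrices we show that the best schedule with exactly $n$ permutation matrices has relative excess $(\pi\sqrt2/4-2/\sqrt6+o(1))\sqrt{(\ln n)/n}$ over the optimal duration.

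**Key Words:** Matrix decomposition problem, TDMA satellite communication, probabilistic analysis, edge coloring, network flows, Brownian motion.

## 1 Introduction

### 1.1 Background and Statement of the Question

A TDMA satellite connects $n$ senders with $n$ receivers through a sequence of switching modes. Given a nonnegative $n\times n$ traffic matrix $T$, one looks for a *decomposition*
$$T\le\sum_{k=1}^q l_kP^k$$
with permutation matrices $P^k$ and real weights $l_k\ge0$. Its *duration* is $d=\sum l_k$. We call rows and columns *lines*. The least possible duration is the largest line sum $t^*$. The *slack* of a line $v$ with sum $t_v$ is $\Delta_v=t^*-t_v$.

Rote and Vogel (1993) designed greedy methods which reach the duration $t^*$ with few matrices. They take care to preserve the slacks, and they argue in their conclusion that something is lost if $T$ is first filled up to equal line sums. On random $100\times100$ matrices their best method uses, on average, 267 permutation matrices for entries up to 1000, and 338 for entries up to 10000 (their table 4). This suggests the following question.

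> How much are the slacks of a random traffic matrix worth? That is, what is the smallest number $q^*$ of matrices in a decomposition of duration exactly $t^*$?

Throughout the paper the entries of $T$ are independent. They are either uniform on $(0,1]$, or uniform on $\{1/H,2/H,\dots,1\}$ for some $H=H(n)\ge n$. Up to a change of unit, the second model is that of the experiments just quoted.

### 1.2 Related Results

Every matrix satisfies $q^*\le n^2-2n+2$, see Inukai (1979) and Burkard (1985). Without slack, randomness does not improve this bound. Suppose that a matrix from our continuous model is filled up by a basic solution of the transportation problem, which changes at most $2n-1$ entries. A duration-optimal decomposition of the new matrix holds with equality. The unchanged entries are therefore sums of weights, and they are almost surely linearly independent over the rationals. Hence at least $(n-1)^2$ matrices are required.

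Guarantees with fewer matrices have been obtained at the expense of duration. Rote and Vogel (1993) achieve the duration $t^*(Q-n/2)/(Q-n+1/2)$ with $Q$ matrices. Towles and Dally (2003) show that with $n$ matrices the worst-case loss is a factor of order $\log n$; see also Li and Hamdi (2003). For doubly stochastic matrices, sparse exact or approximate decompositions are studied by Dufossé and Uçar (2016) and by Valls, Iosifidis, and Tassiulas (2021).

Balas and Landweer (1983) tested a heuristic for $q=n$ on random matrices. Recently Liang, Qiao, Keslassy, and Lin (2026) have proposed another heuristic with the least possible number of matrices, together with lower bounds derived from single lines. For independent uniform entries we know of no earlier results on $q^*$, or on the second-order term of the optimum for $q=n$, other than experiments and the worst-case bounds.

### 1.3 Results and Overview

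Put $\omega=\sqrt{n\ln n}$. Let $v_0,v_1,v_2$ be the lines with the three largest sums, and let $\Delta_1\le\Delta_2$ be the slacks of $v_1$ and $v_2$. We write *whp* for "with probability tending to 1". Our main result (theorem 2) is that for every fixed $\eta>0$, whp,
$$\max\Big\{\frac\omega7,\ (1-\eta)\frac{n}{3\pi\Delta_1}\Big\}\ \le\ q^*-n\ \le\ (1+\eta)\frac{n}{3\pi\Delta_1}+O\Big(\omega+\frac n{\Delta_2}\Big).$$
Both slacks have order $\sqrt{n/\ln n}$ in probability. Thus the slacks bring the number of matrices down to $n+o(n)$, however large the range $H$ is. The matching terms $n/(3\pi\Delta_1)$ determine the upper tail of $q^*$ (corollary 1). On the way we find the optimal duration for $q=n$ up to $o(\omega)$ (theorem 1).

Section 2 collects properties of the lines of a random matrix. Section 3 proves the lower bounds, and section 4 constructs the decompositions. Section 5 discusses what remains open.

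## 2 The Lines of a Random Matrix

For $0\le x\le1$ let $N_v(x)$ be the number of entries of line $v$ which exceed $x$, and put
$$X_v(x)=N_v(x)-n(1-x).$$
Then $t_v=\int_0^1N_v$. We abbreviate $N_{v_0}$ to $N_0$.

### 2.1 The Smallest Slacks: Brownian Approximation

The first lemma separates the sum of a line from its local fluctuations.

**Lemma 1:** Choose a fixed number $k$ of lines. On an enlarged probability space, each chosen line $v$ has a centered normal variable $\xi_v$ of variance $1/12$ and a two-sided standard Brownian motion $W_v$, all mutually independent, such that with probability $1-O(n^{-k-1})$,
$$t_v=n/2+\sqrt n\,\xi_v+O(\ln n),\qquad X_v=\sqrt n\,W_v+\psi_v+O(\ln n)\quad\text{on }[0,1].$$
Here $\psi_v(x)=\sqrt n\,\big(6x(1-x)(\xi_v-\xi_v')-xW_v(1)\big)$ and $\xi'_v=\int_0^1(W_v(x)-xW_v(1))\,dx$.

*Proof:* Replacing the shared entries by independent copies makes the lines independent and changes each $N_v$ by at most $k$. The discrete model arises from the continuous one by rounding up. Since $H\ge n$, this changes $N_v$ by $O(\ln n)$ with the required probability.

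By the theorem of Komlós, Major, and Tusnády (1975), the centered counting function of $n$ independent uniform variables can be coupled with $\sqrt n$ times a Brownian bridge $b$ so that their uniform distance is $O(\ln n)$, except with probability $O(n^{-K})$ for any prescribed $K$. Let $\xi=\int_0^1 b$. The covariance of $b(x)$ and $\xi$ is $x(1-x)/2$, so $b(x)-6x(1-x)\xi$ is independent of $\xi$. Add $6x(1-x)\xi'+x\xi''$ to this process, with fresh centered normal variables of variances $1/12$ and $1$. The result is a Brownian motion independent of $\xi$, which we extend to the real line. ■

Let $\varphi$ be the standard normal density and define $\gamma>0$ by $2n\varphi(\gamma)=\gamma$. Then $\gamma\sim\sqrt{2\ln n}$. The natural unit for the slacks is
$$\lambda=\frac{\sqrt{n/12}}{\gamma}\sim\frac{n}{\sqrt{24}\,\omega}.$$
The variable $p_v=\sqrt n\,\xi_v/\lambda-\gamma^2$ has the density
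$$\frac1{2n}\,e^{-x-x^2/(2\gamma^2)}\ \le\ \frac{e^{-x}}{2n}.\tag{1}$$

**Lemma 2:** For fixed $x>0$,
$$\Pr(\Delta_1\le\lambda x)\to1-e^{-x},\qquad \Pr(\Delta_2\le\lambda x)\to(1-e^{-x})^2 .$$
Whp, $\sqrt n/\ln n\le\Delta_1\le\Delta_2\le\sqrt n$ and $t^*=n/2+(1/\sqrt6+o(1))\,\omega$.

*Proof:* Consider the $2n$ points $(t_v-n/2)/\lambda-\gamma^2$. By lemma 1 and (1), the joint factorial moments of their numbers in intervals bounded from below converge to those of a Poisson process with intensity $e^{-x}$. Hence the largest points converge in distribution to $-\ln\Gamma_1,-\ln\Gamma_2,\dots$, where the $\Gamma_i$ are the arrival times of a unit Poisson process. Now $\Gamma_1/\Gamma_2$ is uniform, $\Gamma_1/\Gamma_3$ is distributed as the minimum of two independent uniform variables, and $\lambda\gamma^2\sim\omega/\sqrt6$. ■

We shall twice prove a statement about the pair $(v_0,v_1)$ by working in the following **pair setting**. Fix two lines $u,v$ and a constant $J$. Apply lemma 1, disregard its exceptional event, and condition on values $\xi_u,\xi_v$ with $|p_u|,|p_v|\le J$ and $p_u-p_v\ge1/J$. Then $\Delta=\sqrt n(\xi_u-\xi_v)$ has order $\sqrt{n/\ln n}$, and
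$$Y:=N_v-N_u=Z+\psi+O(\ln n),\qquad \int_0^1Y=t_v-t_u=-\Delta+O(\ln n).\tag{2}$$
Here $Z$ is a Brownian motion with variance $2n$ per unit time, and $\mathrm E\max_{[0,1]}|\psi'|=O(\sqrt n)$. The reflection principle gives
$$\mathrm E\big(\max_{[0,\ell]}Z-Z(0)\big)=2\sqrt{n\ell/\pi}.\tag{3}$$

Suppose that, for each $J$, a property of the two lines has conditional probability $1-o(1)$ uniformly in this setting. Then it holds whp for $(v_0,v_1)$. Indeed, by (1) the expected number of pairs in the setting is at most $e^{2J}$, so whp none of them violates the property. The exceptional events have total probability $O(1/n)$. Finally, the limiting probability that $(v_0,v_1)$ is such a pair tends to 1 as $J\to\infty$.

### 2.2 Scaling: Special and Ordinary Lines

Let $M$ and $L$ be the smallest powers of two with $M\ge\sqrt n\,\ln^2n$ and $L\ge\ln^{10}n$, and put $B=n/M$. As in the scaling heuristic of Rote and Vogel, we round upwards: the *value* of an entry $t$ is $\lceil Mt\rceil$. Note that $B=o(\Delta_1)$ whp.

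Fix $0<\varepsilon\le1/1000$. Call a line *special* if $\sup|X_v|>\varepsilon\omega$. If there are fewer special rows than special columns, declare rows $1,2,\dots$ special as well until the numbers agree, and vice versa. Let $S$ be the common number, and put $n'=n-S$. The other lines are *ordinary*. An entry is *special*, *mixed*, or *ordinary* if two, one, or none of its lines are special.

A quantity is *negligible* if it is $O(n^{1/2-\delta})$ for some $\delta=\delta(\varepsilon)>0$, and $\approx$ denotes equality up to a negligible error. A negligible quantity is $o(B)$, and it stays negligible when multiplied by a fixed power of $L$.

**Lemma 3:** Whp the following hold uniformly in $v$, $x$, and $y$.

(a) $|X_v(x)|\le2\omega$, and $S\le n^{1-\varepsilon^2}$.

(b) $|X_v(x)-X_v(y)|=o(B)$ if $|x-y|\le1/L$. In particular, each value occurs $(1+o(1))B$ times in each line.

(c) $\max_vX_v(x)=\big(\sqrt{2x(1-x)}+o(1)\big)\,\omega$.

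(d) Among the $S$ entries in which $v$ crosses special lines, $\approx S(1-x)$ exceed $x$.

*Proof:* The Dvoretzky–Kiefer–Wolfowitz inequality (see Massart (1990)) gives $\Pr(\sup|X_v|>s+1)\le2e^{-2s^2/n}$. Together with Markov's inequality this proves (a).

Bernstein's inequality bounds all differences in (b) by $O(\sqrt{(n/L)\ln n})=o(B)$. By the monotonicity of $N_v$, it suffices here to consider multiples of $1/n$.

For (c), consider first the multiples of $1/L$. There $X_v(x)$ is normal with variance $nx(1-x)$, up to $O(\ln n)$. A union bound gives the upper estimate, and the independence of the $n$ rows gives the lower one. For any fixed relative error, both failure probabilities are at most a negative power of $n$. Now interpolate by (b).

For (d) let $v$ be a column, and condition on the multiset of entries of each row. This determines the special rows, apart from an added initial segment. The entries of $v$ remain independent, and the one in row $i$ exceeds $x$ with probability $N_i(x)/n=1-x+O(\omega/n)$. Apply Hoeffding's inequality for all columns, all initial segments, and all multiples $x$ of $1/n$. The resulting error is $O(S\omega/n+\sqrt S\ln n)$, which is negligible. Rows are treated in the same way. ■

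## 3 Lower Bounds

The first bound is a standard counting argument which looks at one line at a time.

**Lemma 4:** Whp every decomposition satisfies $d+(q-n)\ge n/2+(\pi\sqrt2/8-o(1))\,\omega$.

*Proof:* All entries are positive, so in each line at most $q-n$ entries are met by more than one permutation. Hence at least $\max_vN_v(x)-(q-n)$ weights exceed $x$. Integrate over $[0,1]$, using lemma 3(c) and $\int_0^1\sqrt{x(1-x)}\,dx=\pi/8$. ■

The second bound comes from the conflict between two lines with almost equal sums.

**Lemma 5:** For every $\eta>0$, whp $q^*-n\ge(1-\eta)\,n/(3\pi\Delta_1)$.

*Proof:* Take a decomposition of duration $t^*$ with $n+s$ matrices. Form a bipartite multigraph whose sides are the $n$ entries of $v_0$ and the $n$ entries of $v_1$. Each permutation gives an edge between the two entries which it meets. No vertex is isolated. The entries of $v_0$ are covered exactly, so in each component their sum is at least the sum of the entries of $v_1$. These differences add up to $\Delta_1$.

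A component with $j$ vertices has at least $j-1$ edges. It therefore contributes at least $j/2-1$ to $s$, and $j/2-1\ge j/6$ for $j\ge3$. So at most $6s$ entries lie in components with three or more vertices. Let $R(x)$ count those of them which exceed $x$, positively for $v_1$ and negatively for $v_0$. Put $Y=N_{v_1}-N_0$. The components with two vertices show that
$$R\ge Y,\qquad\int_0^1(R-Y)\le\Delta_1 ,$$
and the total variation of $R$ is at most $6s$.

On an interval $[x,x+\ell]$, the supremum of $R$ exceeds the mean of its two end values by at most half the variation of $R$ on that interval. Integration gives, for every $0<\ell<1$,
$$\int_0^{1-\ell}\Big(\sup_{[x,x+\ell]}Y-\frac{Y(x)+Y(x+\ell)}2\Big)dx\ \le\ \Delta_1+3s\ell .\tag{4}$$

We evaluate the left side in the pair setting, with $\ell=\pi\Delta^2/n$. In probability, the terms $\psi+O(\ln n)$ of (2) contribute $O(\ell\sqrt n+\ln n)=o(\Delta)$. For $Z$ the integrand has mean $2\Delta$, by (3). Since $\ell\to0$, Brownian scaling and the ergodic theorem show that the integral is $(2+o(1))\Delta$ in probability. Thus (4) gives $s\ge(1-o(1))\Delta/(3\ell)=(1-o(1))\,n/(3\pi\Delta)$. ■

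## 4 The Construction

We regard entries as edges between rows and columns. We repeatedly use König's theorem that a bipartite multigraph of maximum degree $c$ is a union of $c$ matchings. The duration-optimal decomposition is built as follows.

(a) Cut a few entries of $v_0$ in two. The pieces and the uncut entries will be the weights, so the duration is $t^*$.

(b) For each line separately, group the weights into packets which dominate its entries.

(c) Reconcile these groupings, serving the special lines first.

(d) Obtain the permutations by edge coloring.

We begin with the tool for step (c).

### 4.1 The Ordinary Entries: Network Flows

A graph is an *$\alpha$-expander* if at least $\alpha|A|$ edges leave every set $A$ of at most half its vertices. A vector indexed by lines is *balanced* if its sums over the rows and over the columns agree. Put $D=12\varepsilon\omega$.

**Lemma 6:** (a) Let a bipartite $\alpha$-expander have degrees $d_v$, and let $z$ be a balanced integer vector with $|z_v-d_v/2|\le\alpha/2$. Then there is a subgraph with degrees $z_v$.

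(b) Retain each edge of an $\alpha$-expander on at most $2n$ vertices independently with probability $p$, where $\alpha p\ge n^{1/4}$. With probability $1-O(n^{-2})$ the result is an $(\alpha p/2)$-expander.

(c) Whp, for every interval of length at least $D/n$ in $[0,1]$, the ordinary entries in this interval form a $(D/5)$-expander on the ordinary lines.

*Proof:* (a) We use the cut condition, as in lemma 4 of Rote and Vogel (1993). It requires $z(R)-z(C)\le e(R,\bar C)$ for all sets $R$ of rows and $C$ of columns, where $e$ counts edges. The vector $\zeta=z-d/2$ is balanced, and
$$z(R)-z(C)=\tfrac12\big(e(R,\bar C)-e(\bar R,C)\big)+\zeta(R)-\zeta(C).$$
The last difference changes only its sign when $R\cup C$ is replaced by its complement. By expansion it is therefore at most $\frac12(e(R,\bar C)+e(\bar R,C))$.

(b) By Chernoff's bound, the failure probability is at most $\sum_{j\ge1}(2n)^je^{-\alpha pj/8}$.

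(c) A set of $j\le n$ vertices of $K_{n,n}$ is left by at least $nj-j^2/2\ge nj/2$ edges. Each interval in question contains one of $O(n)$ fixed intervals of length $(D-2)/n$. By (b), the entries in each of these form a $(1-o(1))D/4$-expander. By lemma 3(d), deleting the special lines removes only a negligible number of these edges at each vertex. ■

From now on we assume the conclusions of lemmas 2, 3, and 6(c). The next lemma says that the ordinary entries can be sorted, approximately, into classes with exactly prescribed degrees.

**Lemma 7:** Let $0=y_0<y_1<\dots<y_K=n'$, with consecutive differences between $B/3$ and $3B$. Let $z^1,\dots,z^K$ be balanced nonnegative integer vectors on the ordinary lines such that $z^1_v+\dots+z^i_v\approx y_i$ for all $v$ and $i$, with equality for $i=K$. Then the ordinary entries can be partitioned into graphs $G_1,\dots,G_K$ with degree vectors $z^1,\dots,z^K$ such that
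$$n'(1-t)\ge y_i-6D\qquad\text{for every entry }t\text{ of }G_i .$$

*Proof:* We cut first coarsely and then finely.

Give the entry $t$ the *position* $n'(1-t)$. In an ordinary line, the number of ordinary entries with position below $y$ differs from $y$ by at most $(\varepsilon+o(1))\omega$. Select a subsequence of the $y_i$, including both ends, with consecutive differences between $2D$ and $5D$.

For each inner selected point $y_i$, the entries with positions in $[y_i-D/2,y_i+D/2)$ form a $(D/5)$-expander. Take all entries before this window. The degrees still missing from $z^1+\dots+z^i$ differ from half the window degrees by at most $(\varepsilon+o(1))\omega<D/10$. By lemma 6(a), a subgraph of the window supplies them exactly.

The graphs so obtained are nested. Their successive differences, with the empty graph and the graph of all ordinary entries at the two ends, form a coarse partition. Consider the part between consecutive selected points $y'<y''$. Its degrees are $\approx y''-y'$, and its positions are at least $y'-D/2\ge y''-6D$. It contains all ordinary entries with positions in $[y'+D/2,y''-D/2)$, so it is a $(D/5)$-expander.

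Give the edges of this part new positions, independent and uniform in $[y',y'']$. Around each $y_i$ strictly between $y'$ and $y''$ place a window of length $B/3$. By lemma 6(b) and Chernoff's bound, the positions can be chosen so that every window is a $(B/150)$-expander, and so that each vertex has $\approx y-y'$ edges before each window end $y$. Repeat the cutting argument. The deviations are now negligible, so lemma 6(a) applies again. ■

### 4.2 A First Application: Exactly $n$ Matrices

**Theorem 1:** Let $T$ be a random matrix as in section 1.1, and let $d_n$ be the least duration of a decomposition into $n$ permutation matrices. Whp,
$$d_n=\frac n2+\Big(\frac{\pi\sqrt2}8+o(1)\Big)\omega,\qquad \frac{d_n-t^*}{t^*}=\Big(\frac{\pi\sqrt2}4-\frac2{\sqrt6}+o(1)\Big)\sqrt{\frac{\ln n}n}.$$

*Proof:* In view of lemmas 2 and 4, only the upper bound on $d_n$ is needed. Define integers $c(1),\dots,c(M)$ by $\sum_{j\ge k}c(j)=\lceil(M-k+1)B\rceil$. We put the entries into $M$ classes so that each line has $c(k)$ entries in class $k$.

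A special entry of value $k$ goes into class $k$. By lemma 3(d), no class is overfilled, and a special line $v$ has $\approx n'(1-k/M)$ free places in the classes above $k$. Fill its free places from the top with its mixed entries in decreasing order. It has $\approx n'(1-x)+X_v(x)$ mixed entries above $x$. So an entry $t$ which lands in class $k$ satisfies
$$n'(t-k/M)=X_v(t)+O(B).\tag{5}$$
In particular, $|t-k/M|=O(\omega/n)$.

Let $\sigma_w(k)$ be the number of mixed entries of an ordinary line $w$ in class $k$. By lemma 3(d), $\sum_{j\ge k}\sigma_w(j)\approx S(1-k/M)$. The vector $\sigma(k)$ is balanced, since both of its sums equal $Sc(k)$ minus the number of special entries in class $k$. Apply lemma 7 to the vectors $c(k)-\sigma(k)$, for $k=M,\dots,1$. This completes the classes, and an ordinary entry in class $k$ is at most $k/M+6D/n'$.

By (5) and lemma 3(c), all entries of class $k$ are at most
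$$x+\big(\sqrt{2x(1-x)}+73\varepsilon\big)\,\omega/n,\qquad x=k/M.$$
Split the class into $c(k)$ permutations and give them this weight. The duration is at most $n/2+(\pi\sqrt2/8+73\varepsilon+o(1))\omega$, and $\varepsilon$ can be arbitrarily small. ■

### 4.3 Reduction to Single Lines: Splitting and Merging

From now on $\varepsilon=1/1000$. The line $v_0$ is special, by lemma 2.

The *size* of an entry of $v_0$ is its value minus one. Thus $N_0(k/M)$ entries have size at least $k$. Put $g=M/L$, and call the multiples of $g$ *grid sizes*. Let $a,b\ge1$ be integers.

- A *split* of type $(a,b)$, where $a+b<L$, cuts an entry $t$ of size $(a+b)g$ into two pieces. They have sizes $ag$ and $bg$, and weights $a/L$ and $t-a/L$.
- A *merge* of type $(a,b)$, where $a+b\le L$, joins two uncut entries of sizes $ag$ and $bg$ into a packet of size $(a+b)g$.

An uncut entry also counts as a piece. Every piece of size $k$ has weight at least $k/M$.

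An *exchange* consists of nonnegative real numbers $s_{ab}$ of splits and $m_{ab}$ of merges. Its *cost* is $\sum s_{ab}$, and its *effect* is the vector
$$\rho=\sum(s_{ab}-m_{ab})(e_a+e_b-e_{a+b})\in\mathbb R^L ,$$
where the $e_a$ are unit vectors. Its *load* is the largest number of times that an index below $L$ occurs as $a$, $b$, or $a+b$, counted with multiplicities $s_{ab}+m_{ab}$. The exchange *serves* a function $N$ with *margin* $\mu$ if
$$N_0(k/M)+\sum_{a\ge k/g}\rho_a\ \ge\ N\big((k-1)/M\big)+\mu\qquad(k=1,\dots,M).\tag{6}$$

**Lemma 8:** Suppose that each $N_v$ with $v\ne v_0$ is served by an exchange with margin $2B$, and that $n(1-x)$ is served by an exchange with margin $\omega/3$. Let $\bar s_{ab}$ be the maximum of $s_{ab}$ over these exchanges. If all the exchanges, and the array $\bar s$, have load at most $B/20$, then $q^*\le n+\sum\bar s_{ab}$.

*Proof:* Carry out $\lfloor\bar s_{ab}\rfloor$ splits of each type. Let $c(k)$ be the resulting number of pieces of size $k$.

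Each exchange yields a partition of the pieces into packets, which we call a *plan*. Leave $\lfloor s_{ab}\rfloor$ of the split entries of type $(a,b)$ apart. Rejoin the two pieces of every other split entry into one packet, and carry out $\lfloor m_{ab}\rfloor$ merges. Each remaining piece is a packet by itself.

The load bound and lemma 3(b) ensure that all this is possible. They also show that, for each size below $M$, the numbers of pieces and of packets lie between $0.9B$ and $1.1B$. The number of packets of size at least $k$ is the left side of (6) up to $O(L^2)$, and it is $n(1-k/M)+O(LB)$. A packet with two pieces involves grid sizes only.

We shall give each entry of $T$ a list of one or two sizes such that

- an entry of $v_0$ gets the sizes of its own pieces;
- the sizes of any other entry add up to at least its value;
- no line uses a size $k$ more than $c(k)$ times.

This will suffice. For each $k$, split the multigraph of the uses of $k$ into $c(k)$ matchings. Each matching has exactly one edge at $v_0$, and this edge stands for a piece. Extend the matching to a permutation and give it the weight of that piece. Then $T$ is covered, and the duration is $t^*$.

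*Special entries.* Consider a special entry outside $v_0$. If its value is $k<M$, it gets size $k$, or size $k+1$ if $k$ is a grid size. If its value is $M$, it gets size $M/2+1$ twice.

For each special line $v\neq v_0$, remove the corresponding one-piece packets from its plan. If $v$ crosses $v_0$, also remove the one or two packets containing the pieces of the common entry. By lemma 3(d), only a negligible number of packets of each size is needed, and $\approx S(1-k/M)$ packets of size at least $k$ are removed.

*Mixed entries.* By (6), for every $k\ge 1$ the remaining packets of size at least $k$ outnumber the mixed entries of $v$ of value at least $k$. Give the $i$-th largest mixed entry the sizes in the $i$-th largest remaining packet. Both counts are $n'(1-k/M)+O(LB)$. Hence packet size and value differ by $O(L)$, and all packets of size greater than some common bound $k_0=O(L)$ are used.

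Call a size *regular* if it exceeds $k_0$ and is not a grid size. Every special line, including $v_0$, now uses each regular size $k$ exactly $c(k)$ times. For an ordinary line $w$, let $\sigma_w(k)$ count its mixed entries which use the regular size $k$, and put $\sigma_w(k)=0$ for irregular $k$. As in theorem 1, the vector $\sigma(k)$ is balanced.

A mixed entry which uses an irregular size has one of only $O(L^2)$ values. By lemma 3(d), the number of such uses in each ordinary line is at most a negligible integer $\nu$. For the same reason, $\sum_{j\ge k}\sigma_w(j)\approx S(1-k/M)$.

*Ordinary entries.* All ordinary lines share the plan which belongs to $n(1-x)$. For each irregular size below $M$, remove from this plan packets containing $\nu$ pieces of that size. These pieces pay for the irregular uses by mixed entries. Only a negligible number of packets is removed. Let $c'(k)$ packets of size $k$ remain, and put $z_w(k)=c'(k)-\sigma_w(k)$.

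It is enough to assign packet sizes to the ordinary entries so that line $w$ receives size $k$ at most $z_w(k)$ times. Indeed, for irregular $k$, the entries concerned then split into $c'(k)$ matchings, and each matching takes its list from a different packet.

The vectors $z(k)$ are balanced. By (6),
$$\sum_{j\ge k}z_w(j)\approx y(k):=\sum_{j\ge k}c'(j)-S(1-k/M)\ \ge\ n'(1-k/M)+0.3\,\omega .\tag{7}$$
The differences $y(k)-y(k+1)$ lie between $0.8B$ and $1.2B$, and $y(M)=c'(M)=O(LB)$. Let $k_1$ be the least $k$ with $y(k)\le n'-B/3$. Then $k_1>3$ by (7), and $n'-y(k_1)\le1.6B$.

Apply lemma 7 to the following vectors, in this order: constant vectors between $B$ and $3B$ which add up to $z(M)$; the vectors $z(M-1),\dots,z(k_1)$; and the vector which completes all degrees to $n'$. The graphs other than the last get the corresponding sizes. The last graph splits into three graphs of maximum degree at most $0.6B$, which get the sizes $k_1-1$, $k_1-2$, and $k_1-3$.

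An entry $t$ which receives a size $k<M$ satisfies
$$n'(1-t)\ge y(k)-4B-6D\ge n'(1-k/M),$$
by (7) and $6D=0.072\,\omega$. So its value is at most $k$. ■

### 4.4 One Reserve for Almost All Lines: Lipschitz Majorants

Exchanges will be obtained from functions. For a function $U$ on $[0,1]$, let $R_a$ be the mean of $U-\int_0^1U$ on $[(a-1)/L,a/L]$, and put $R_{L+1}=0$. Define the vector $\rho(U)$ by $\rho_a=R_a-R_{a+1}$. Then $\sum a\rho_a=\sum R_a=0$.

**Lemma 9:** (a) Let $N$ be some $N_v$ or the function $n(1-x)$. Suppose that $U\ge N-N_0-o(B)$ and $\int_0^1U=-\mu\le-4B$. Then $\rho(U)_L\ge0$, and every exchange with effect $\rho(U)$ serves $N$ with margin $\mu-2B$.

(b) Let $\sum a\rho_a=0$, $\rho_L\ge0$, and $h=\max_{a<L}|\rho_a|$. Then $\rho$ is the effect of an exchange with load $O(h\ln L)$, with $s_{ab}\le2h/(a+b-1)$, and with cost at most $3\sum_{a<L}|\rho_a|$.

*Proof:* (a) If $(a-1)g<k\le ag$, the sum in (6) is $R_a$. By lemma 3(b),
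$$R_a\ge N(k/M)-N_0(k/M)+\mu-o(B),\qquad N((k-1)/M)\le N(k/M)+(1+o(1))B.$$
This gives the margin, and the case $k=M$ gives $\rho_L\ge0$.

(b) Put
$$V_c=\frac2{c(c+1)}\sum_{a\le c}a\rho_a,\qquad z_c=V_c-\rho_c .$$
Then $z_1=0$, $V_L=0$, and $z_L=-\rho_L\le0$. The identity $c(c+1)V_c-c(c-1)V_{c-1}=2c\rho_c$ gives $V_{c-1}-V_c=2z_c/(c-1)$.

For every type with $a+b=c$, take $|z_c|/(c-1)$ splits if $z_c>0$, and that many merges otherwise. The effect at index $a$ is
$$-z_a+\sum_{c>a}\frac{2z_c}{c-1}=-z_a+V_a=\rho_a .$$
The three bounds follow from $|z_c|\le2h$ for $c<L$, from $|z_L|\le h(L-1)/2$, and from $\sum_{c<L}|V_c|\le2\sum_{a<L}|\rho_a|$. ■

The bound on $s_{ab}$ depends only on $h$. One reserve of splits therefore serves all lines for which $U$ can be chosen with a given Lipschitz constant. We use least Lipschitz majorants, whose Brownian counterparts are studied by Abramson and Evans (2014).

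**Lemma 10:** Whp the exchanges required in lemma 8 exist for $n(1-x)$ and for all lines other than $v_0$ and $v_1$. They have load $o(B)$. The maximum of their arrays of splits has load $o(B)$ and cost at most $428\,\omega+128\,n/\Delta_2$.

*Proof:* Measure the roughness of a line by
$$A_v(r)=\int_0^1\sup_{0\le y\le1}\big(|X_v(y)-X_v(x)|-r|y-x|\big)\,dx .$$
Put $r=107\omega+32n/\Delta_2$. We claim that whp
$$A_v(r)\le\tfrac14\max\{\Delta_v,\Delta_2\}\quad\text{for all }v.\tag{8}$$

Apply lemma 1 to each line separately. With probability $1-O(n^{-2})$ we have $|\psi_v'|\le(2\sqrt6+2)\omega\le7\omega$, and hence $A_v(r'+7\omega)\le I_v(r')+O(\ln n)$, where
$$I_v(r')=\int_0^1\sup_{y\in\mathbb R}\big(\sqrt n\,|W_v(y)-W_v(x)|-r'|y-x|\big)\,dx .$$
For deterministic $r'\ge\omega$, this is independent of $p_v$. The integrand is the maximum of four exponential variables with mean $n/(2r')$, one for each sign and direction. Jensen's inequality gives
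$$\mathrm E\,e^{r'I_v(r')/n}\le8 .\tag{9}$$
By scaling, $r'I_v(r')/n$ is the average, over time $r'^2/n\to\infty$, of a fixed stationary ergodic process with mean at most 2. So $I_v(r')\le3n/r'$ with probability $1-o(1)$.

Fix $J$. By (1), the expected number of lines with $p_v\ge-J$ is at most $e^J$. Let $r'=2^i\cdot100\,\omega$, where $i\ge0$ is least with $r'\ge16n/\Delta_2$. Then $r'+7\omega\le r$. By lemma 2, $i$ is bounded in probability, so the last estimate need only be applied to finitely many deterministic slopes. Hence whp all these lines satisfy $A_v(r)\le4n/r'\le\Delta_2/4$.

For lines with $p_v<-J$ take $r'=100\,\omega$. Since $\omega\lambda/n\to1/\sqrt{24}>1/5$, (9) shows that $I_v(r')>\lambda|p_v|/10$ has conditional probability at most $8e^{-2|p_v|}$. By (1), the expected number of lines for which this happens is at most $8e^{-J}$. If $p_{v_0}\ge-J/2$, the remaining lines have $\Delta_v\ge(\frac12-o(1))\lambda|p_v|$, so they satisfy (8). Letting $J\to\infty$ proves the claim.

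Now take
$$U(x)=\sup_{0\le y\le 1}\big(N(y)-N_0(y)-2r|y-x|\big).$$
For $N=N_v$ with $v\ne v_0,v_1$, (8) gives
$$\int_0^1U\le-\Delta_v+A_v(r)+A_{v_0}(r)\le-\Delta_v/2\le-4B.$$
For $N(x)=n(1-x)$ it gives $\int_0^1U\le n/2-t^*+\Delta_2/4\le-0.4\,\omega$. Since $U$ has Lipschitz constant $2r$, lemma 9 applies with $h\le2r/L$. All arrays of splits are bounded by $4r/(L(a+b-1))$, and these bounds add up to at most $4r$. All loads are $O(r\ln L/L)=o(B)$. ■

### 4.5 The Second Line: Skolem Triples

It remains to serve $v_1$ at the cost allowed by lemma 5. For this, each split and each merge must be useful at all three indices $a$, $b$, and $a+b$. We achieve this with a continuous version of the partition of an interval into triples $a+b=c$, which goes back to Skolem (1957).

**Lemma 11:** For every $\eta>0$, whp $N_{v_1}$ is served with margin $2B$ by an exchange of load $o(B)$ and cost at most $(1+\eta)\,n/(3\pi\Delta_1)$.

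*Proof:* We work in the pair setting. We construct a function $U$ as in lemma 9(a), and a cheap exchange with effect $\rho(U)$. Fix $0<\theta<1/10$ and put
$$\ell=\frac{\pi(1-3\theta)^2\Delta^2}n,\qquad\kappa=\sqrt{\frac n{\pi\ell}}=\frac n{\pi(1-3\theta)\Delta}.$$
Thus $\ell$ has order $1/\ln n$, and $\kappa$ has order $\omega$. Constants below may depend on $\theta$ and $J$.

*The majorant.* Call the components of $\{x:Z(x)<h\}$ the *gaps* at level $h$. For a set $A$ of lengths, let $\Lambda(A)$ be the expected number of gaps with right end in $[0,1]$ and length in $A$, integrated over $h\in\mathbb R$.

The difference $\max_{[x,x+\tau]}Z-Z(x)$ is the measure of the set of levels at which $x$ lies in a gap, within distance $\tau$ of its right end. Since the increments of $Z$ are stationary, (3) yields
$$\int\min\{t,\tau\}\,\Lambda(dt)=2\sqrt{n\tau/\pi}\qquad\text{for all }\tau>0.$$
Differentiating at $\tau=\ell$, we get
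$$\Lambda\big((\ell,\infty)\big)=\kappa,\qquad\int_{t\le\ell}t\,\Lambda(dt)=\kappa\ell=(1-3\theta)\Delta .$$

Define the continuous function
$$F(x)=\min\Big\{\max_{[y,y+\ell]}Z\ :\ y+\theta\ell\le x\le y+(1-\theta)\ell\Big\}.$$
The set $\{F<h\}$ consists of the gaps longer than $\ell$, each shortened by $\theta\ell$ at both ends. Integration over the levels gives
$$\mathrm E\big(F(x)-Z(x)\big)=\kappa\ell+2\theta\ell\kappa\le(1-\theta)\Delta .$$
It also shows that the downward and the upward variation of $F$ each have mean $\kappa$ per unit length. On an interval of length $2\theta\ell$, each level is crossed at most once in each direction. So either variation on this interval is at most the oscillation of $Z$ on its $\ell$-neighborhood.

Let $\tilde F(x)$ be the mean of $F$ on $[x-\theta\ell,x+\theta\ell]$, and put $U=\tilde F+\psi$. We have $F(x')\ge Z(x)$ whenever $|x'-x|\le\theta\ell$. Hence $U\ge Y-O(\ln n)$. By (2) and the ergodic theorem, $\int_0^1U\le-\theta\Delta/2\le-4B$ with probability $1-o(1)$.

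Separating the downward and upward variation of $F$, we can write
$$\rho(U)_a=\frac\kappa L(\alpha_a-\beta_a)+O\big(\max|\psi'|/L\big)\qquad(a<L),\tag{10}$$
where $\alpha_a,\beta_a\ge0$ have mean 1. They depend only on the increments of $Z$ within distance $2\ell$ of $a/L$. The oscillation mentioned above has scale $\sqrt{n\ell}=\sqrt\pi\,\kappa\ell$, so each moment of $\alpha_a$ and $\beta_a$ is bounded. In particular, with probability $1-o(1)$ they are all at most $L^{1/10}$.

*The triples.* Let $x$ be uniform on $[0,1/3]$. Independently let $\tau$ be $1/2$ or $5/6$ with equal probability, and put $y=\tau-x/2$. The densities of $x$, $y$, and $x+y$ add up to the constant 3 on $[0,1]$.

Trim the range of $x$ slightly at both ends, and add a small independent smooth perturbation to $(x,y)$. We obtain a continuous probability density $\chi$ with compact support in $\{x,y>0,\ x+y<1\}$, for which the sum $f$ of the three densities satisfies $\int_0^1|f-3|\le\theta$. Put $\chi_{ab}=\chi(a/L,b/L)$ and
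$$s_{ab}=\frac{\kappa}{3L^2}\,\chi_{ab}\,\alpha_a\alpha_b\beta_{a+b},\qquad m_{ab}=\frac{\kappa}{3L^2}\,\chi_{ab}\,\beta_a\beta_b\alpha_{a+b}.\tag{11}$$

The effect of (11) at index $c$ is $\frac\kappa{3L}(\alpha_cf_c-\beta_cf'_c)$, where
$$f_c=\frac1L\sum_b\big((\chi_{cb}+\chi_{bc})\,\alpha_b\beta_{b+c}+\chi_{b,c-b}\,\beta_b\beta_{c-b}\big)$$
and $f'_c$ is obtained by interchanging $\alpha$ and $\beta$.

In all but $O(\ell L)$ of the nonzero terms of $f_c$, the two random factors are independent. Here we use that $\chi_{cb}$ and $\chi_{bc}$ vanish when $c/L$ is small. Each term is independent of all but $O(\ell L)$ others. Since $\ell\to0$, it follows that $\mathrm E(f_c-f(c/L))^2=o(1)$ uniformly in $c$, and likewise for $f'_c$. The same second-moment argument gives $\sum s_{ab}=(1+o(1))\kappa/3$ in probability.

*The remainder.* Let $\rho'$ be $\rho(U)$ minus the effect of (11). Then $\sum a\rho'_a=0$ and $\rho'_L=\rho(U)_L\ge0$. By (10) and the Cauchy–Schwarz inequality,
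$$\mathrm E\sum_{a<L}|\rho'_a|\le\frac{2\kappa}3\int_0^1|f-3|+o(\kappa)\le\theta\kappa .$$
By Markov's inequality the sum is at most $\sqrt\theta\,\kappa$ with probability at least $1-\sqrt\theta$. Realize $\rho'$ by lemma 9(b), and add this exchange to (11).

With probability at least $1-\sqrt\theta-o(1)$, the total cost is at most $(1/3+3\sqrt\theta+o(1))\kappa$, and the load is $O(\kappa L^{-7/10}\ln L)=o(B)$. As $\theta$ can be arbitrarily small, the lemma follows. ■

### 4.6 The Number of Matrices

**Theorem 2:** Let $T$ be a random matrix as in section 1.1. For every $\eta>0$, whp,
$$\max\Big\{\frac\omega7,\ (1-\eta)\frac n{3\pi\Delta_1}\Big\}\ \le\ q^*-n\ \le\ (1+\eta)\frac n{3\pi\Delta_1}+428\,\omega+\frac{128\,n}{\Delta_2}.$$

*Proof:* For $d=t^*$, lemmas 2 and 4 give $q^*-n\ge(\pi\sqrt2/8-1/\sqrt6-o(1))\,\omega$. The constant is $0.147\ldots>1/7$. The other lower bound is lemma 5. The upper bound follows by inserting the exchanges of lemmas 10 and 11 into lemma 8. ■

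**Corollary 1:** The variables $(q^*-n)/\omega$ are bounded in probability. Moreover,
$$\lim_{y\to\infty}\ y\cdot\limsup_{n\to\infty}\ \Pr\big(q^*>n+y\sqrt{n\ln n}\big)=\frac{2\sqrt6}{3\pi},$$
and the same holds with $\liminf$ in place of $\limsup$.

*Proof:* By lemma 2 and $n/\lambda\sim\sqrt{24}\,\omega$,
$$\Pr\Big(\frac n{3\pi\Delta_1}>y\omega\Big)\to1-\exp\Big(-\frac{\sqrt{24}}{3\pi y}\Big).$$
For fixed $\eta$, the limiting probability that $428\,\omega+128\,n/\Delta_2$ exceeds $\eta y\omega$ is $O(y^{-2})$. Apply theorem 2, let $y\to\infty$, and then let $\eta\to0$. ■

## 5 Conclusion

The results support the decision of Rote and Vogel to keep the slacks. In the continuous model, filling up by a basic solution forces $(n-1)^2$ switching modes, whereas the original matrix needs only $n+o(n)$. On the other hand, no bound $n+C\sqrt{n\ln n}$ with a constant $C$ holds with probability tending to 1. The expensive instances are those in which two lines are almost tied for the largest sum.

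All statements are asymptotic, and the construction is not meant as a practical method. We have made no experiments, and we claim no predictions for $n\le100$. In particular, the excesses quoted for the heuristic of Balas and Landweer in table 1 of Rote and Vogel are smaller than the leading term of theorem 1 at those sizes.

We have not shown that $(q^*-n)/\sqrt{n\ln n}$ has a limiting distribution. When $\Delta_1$ has its typical size, the bounds of theorem 2 differ by a constant factor. It also remains open whether a greedy method can attain the duration $t^*$ with $n+o(n)$ matrices.
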